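# Model Averaging in Byzantine-Robust Distributed SGD: Error Amplification and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

With a $(b,\kappa)$-robust aggregation rule and $(G,B)$-bounded dissimilarity, the mean squared gradient norm along the iterates of distributed SGD has the heterogeneity floor $F_0=\kappa G^2/(1-\kappa B^2)$. The deployed model, however, is often an average of the iterates. We determine the floor of this averaged model, with and without local momentum.

For $L$-smooth, $\mu$-strongly convex objectives and exact gradients, the worst-case error of the Polyak–Ruppert average is exactly $\frac{(L+\mu)^2}{4L\mu}F_0$. Under the Polyak–Łojasiewicz (PL) condition it is infinite, even over runs in which every iterate is a global minimizer. For moving averages, we prove matching upper and lower bounds for every nonnegative kernel with finite mean. The error grows linearly in the window length for convex objectives and quadratically for PL objectives. For sliding windows in the convex case we also find the sharp leading constant. Amplification occurs under every robust aggregation rule.

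## 1. Introduction

In Byzantine-robust learning, a server combines the messages of $n$ workers, $b$ of whom may behave arbitrarily. Ruan, Wang and Liu (2026) analyze robust distributed SGD without and with local momentum (R-DSGD and R-DSGD-M). They bound $\frac1T\sum_t\mathbb E\|\nabla f_{\mathcal H}(x^t)\|^2$ and identify the floor $\kappa G^2/(1-\kappa B^2)$ caused by heterogeneity.

This guarantee averages the errors of the models. Practitioners often average the models themselves (Polyak and Juditsky, 1992; Izmailov et al., 2018). *Does the floor survive when the average is moved inside the gradient?* For quadratics it does, by Jensen's inequality. In general there are two obstacles.

The first obstacle is *persistent motion*. Once the floor is reached, Byzantine workers can keep the iterates circulating among points of small gradient, at a speed that does not decay.

The second obstacle is *geometry*. The points of small gradient need not form a convex set, even for a strongly convex objective. An average can therefore leave that set.

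We quantify their joint effect. Table 1 summarizes the answer.

**Table 1.** Worst-case squared gradient norm of the averaged model, divided by $F_0$, for exact gradients. Here $q=\sqrt{1-\kappa B^2}$, $\gamma$ is the stepsize, and $N$ is the length of a sliding or exponential window. The iterates themselves have worst-case ratio $1$.

| Objective | Window of length $N$ | Polyak–Ruppert average |
|---|---|---|
| quadratic | $1$ | $1$ |
| $\mu$-strongly convex | $\Theta\left(\frac{1+q\gamma NL}{1+q\gamma N\mu}\right)$ | exactly $\frac{(L+\mu)^2}{4L\mu}$ |
| convex | $\Theta(1+q\gamma NL)$ | $\infty$ |
| PL with $\mu\le L/2$, or nonconvex | $\Theta\big((1+q\gamma NL)^2\big)$ | $\infty$ |

**Related work.** The $(G,B)$ condition comes from Karimireddy et al. (2020), and $(b,\kappa)$-robustness from Allouah et al. (2023a). Floors under both conditions are studied by Allouah et al. (2023b), Gupta et al. (2025) and Ruan et al. (2026). Gaucher et al. (2026) derive them from the biased-gradient analysis of Ajalloeian and Stich (2020).

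Averaged models have been analyzed in this literature through function values (Alistarh et al., 2018; Gaucher et al., 2026). Boudou et al. (2026) explain why non-affine aggregation pushes analyses toward averaged guarantees. Converting a function-value bound by smoothness gives $O(F_0L/\mu)$ for the squared gradient norm. This conversion does not show whether the factor $L/\mu$ is real, ignores the window, and gives nothing when $\mu=0$.

Without adversaries, Dieuleveut et al. (2020) show that averaged SGD on regular non-quadratic objectives has a bias that vanishes with the stepsize. We know of no earlier lower bound showing that averaging enlarges the Byzantine floor.

**Our contributions.**

- **Convergence analysis (upper bounds).** We bound the error of a moving average by an explicit functional of its Fourier transform, for all $\kappa B^2<1$. For the Polyak–Ruppert average we prove a nonlinear inequality of Kantorovich type, and a refinement for Lipschitz Hessians.
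- **Tightness (lower bounds).** We match these bounds up to absolute constants, uniformly in the kernel, the condition number and $\kappa B^2$. The match is exact for the Polyak–Ruppert average and asymptotically exact for sliding windows. Versions hold for the noise floor of R-DSGD and for arbitrary robust rules.

Summing convexity inequalities in the frequency domain follows the integral quadratic constraint approach (Lessard et al., 2016). Circular orbits on objectives built from a squared distance were used by Goujaud et al. (2023) for the heavy-ball method.

**Paper outline.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. All proofs are in the appendices.

**Notation.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $\mathrm i=\sqrt{-1}$. In the statements of results, $\Theta$ and $\Omega$ hide absolute constants only.

## 2. Problem Setup and Algorithmic Framework

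### 2.1 Problem Setup

The honest workers form a set $\mathcal H$ of size $h=n-b$, where $1\le b<n/2$. The objective is $f=f_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}f_i$ on $\mathbb R^d$. The following assumptions, taken from Ruan et al. (2026), hold throughout.

**Assumption 2.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2.2 (Dissimilarity).** For all $x$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2.$$

**Assumption 2.3 (Oracle).** Given the past, the honest stochastic gradients $g_i^t$ are independent, with means $\nabla f_i(x^t)$ and variances at most $\sigma^2$.

**Assumption 2.4 (Robustness).** For all inputs and every $S\subset\{1,\dots,n\}$ of size $h$, with $\bar x_S=\frac1h\sum_{i\in S}x_i$,
$$\|\mathcal A(x_1,\dots,x_n)-\bar x_S\|^2\le\kappa\Gamma_S,\qquad \Gamma_S:=\frac1h\sum_{i\in S}\|x_i-\bar x_S\|^2.$$

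Such a rule requires $\kappa\ge\kappa_0:=b/(n-2b)$ (Allouah et al., 2023a).

We call $f$ $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-f^*)$. Strong convexity with $\mu=0$ means convexity.

### 2.2 R-DSGD-M and Its Averaged Models

Start from $x^0$ and $m_i^{-1}=0$. At step $t\ge0$, honest workers send $m_i^t$ and the server updates the model:
$$m_i^t=\beta m_i^{t-1}+(1-\beta)g_i^t,\qquad v^t=\mathcal A(m_1^t,\dots,m_n^t),\qquad x^{t+1}=x^t-\gamma v^t.$$
Byzantine workers see the honest messages and send arbitrary vectors. Here $0\le\beta<1$, and $\beta=0$ is R-DSGD. We assume
$$\kappa B^2<1,\qquad \eta:=\frac{\gamma L}{1-\beta}\le\frac14 .$$
This covers the constant-stepsize tunings of Ruan et al. for both algorithms. Put $q=\sqrt{1-\kappa B^2}$ and
$$F_0=\frac{\kappa G^2}{q^2},\qquad F=\frac1{q^2}\left(\sqrt{\kappa G^2+(1-\beta)\kappa\sigma^2}+5\sigma\sqrt{\frac{1-\beta}h}\right)^2 .$$
Thus $F=F_0$ when $\sigma=0$. Since $\kappa\ge1/h$, we have $F=\Theta\big(\kappa(G^2+(1-\beta)\sigma^2)/q^2\big)$.

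A *kernel* is a probability vector $w=(w_s)_{s\ge0}$ with finite mean $\bar s=\sum_ssw_s$. The moving average and the Polyak–Ruppert average are
$$z^t=\sum_{s\ge0}w_sx^{(t-s)_+},\qquad \bar x^T=\frac1T\sum_{t<T}x^t.$$
Neither is fed back to the workers. Their Byzantine errors are
$$\mathcal E(w)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla f(z^t)\|^2,\qquad \mathcal E_{\rm PR}=\limsup_{T\to\infty}\mathbb E\|\nabla f(\bar x^T)\|^2.$$
For an integer $N\ge2$, the *sliding window* has $w_s=1/N$ for $s<N$. The *exponential window* has $w_s=N^{-1}(1-1/N)^s$.

## 3. Convergence Analysis of the Averaged Models

### 3.1 Analysis of Moving Averages

Let $\hat w(\omega)=\sum_sw_se^{-\mathrm i\omega s}$, and let $s_*$ be an integer nearest to $\bar s$. Define
$$\nu(\omega)=\frac{|1-e^{\mathrm i\omega}|}{q\gamma},\qquad D(\nu)=\mu+\sqrt{\mu^2+\nu^2}.$$
The kernel enters our bounds through two numbers:
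$$W=\sup_{0<\omega\le\pi}\frac{|\hat w(\omega)-e^{-\mathrm i\omega s_*}|}{|1-e^{\mathrm i\omega}|},\qquad A=\sup_{0<\omega\le\pi}\frac{(L-\mu)(1-|\hat w(\omega)|)}{2D(\nu(\omega))}.$$

**Theorem 3.1 (Nonconvex and PL cases).** For every kernel,
$$\mathcal E(w)\le8F\big(1+(q\gamma LW)^2\big).$$

**Theorem 3.2 (Convex case).** Let $f$ be $\mu$-strongly convex, with $0\le\mu\le L$. For every kernel,
$$\mathcal E(w)\le20F(1+A).$$
For the sliding window of odd length $N$,
$$\mathcal E(w)\le F\left(\sqrt2+\sqrt{\frac{C_NA_N}{1-3\eta}}\right)^2,\qquad A_N:=\frac{L-\mu}{2D\big(2\pi/(q\gamma N)\big)},$$
where $C_N$ depends only on $N$ and tends to $1$.

The quantity $A$ describes a trade-off. Averaging contracts a circular orbit of frequency $\omega$ by the factor $|\hat w(\omega)|$. The adversary wants strong contraction, but a fast orbit must have a small radius.

### 3.2 Analysis of the Polyak–Ruppert Average

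**Theorem 3.3.** Let $f$ be $\mu$-strongly convex with $\mu>0$. Then
$$\mathcal E_{\rm PR}\le\frac{(L+\mu)^2}{4L\mu}\,F.$$
If also $\sigma=0$ and $\nabla^2f$ is $M$-Lipschitz, then $\mathcal E_{\rm PR}\le2F_0\big(1+M\sqrt{F_0}/\mu^2\big)$.

A Taylor expansion would give the square of the ratio $M\sqrt{F_0}/\mu^2$. Convexity reduces it to the first power.

### 3.3 Discussions and General Remarks

**The safe window.** Averaging costs only a constant factor when $N=O(1/(q\gamma L))$. By Corollary 4.2 below, this range cannot be enlarged uniformly in $L/\mu$. When $1-\beta$ is proportional to $\gamma L$, the safe length is of the order of the workers' memory $1/(1-\beta)$, divided by $q$.

**Function values.** For convex $f$, Jensen's inequality protects the loss of the average, so the amplification concerns stationarity. Under the PL condition the loss is amplified too, because $f-f^*\ge\|\nabla f\|^2/(2L)$.

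**The range of $\kappa B^2$.** The momentum analysis of Ruan et al. assumes $\kappa B^2<1/56$. Identifying the dependence on $q$ requires control of both gradients and speeds for all $\kappa B^2<1$. Lemma A.1 provides it.

## 4. Lower Bounds for Byzantine Errors

For a class of objectives, let $\mathcal E^\star(w)$ and $\mathcal E^\star_{\rm PR}$ be the suprema of the errors over dimensions, instances, initial points, $(b,\kappa)$-robust rules and attacks. In Sections 4.1 and 4.2 we assume that $\kappa>\kappa_0$ and that a $(b,\kappa)$-robust rule exists in each dimension.

### 4.1 The Impact of Data Heterogeneity

**Theorem 4.1.** The following bounds hold already with exact gradients and $d\le5$.

(a) Over $\mu$-strongly convex objectives, with $\mu>0$ in the second bound,
$$\mathcal E^\star(w)\ge F_0\left(1+\frac{(A-\frac12)_+}{1+2\eta}\right)\ge\frac23F_0(1+A),\qquad \mathcal E^\star_{\rm PR}\ge\frac{(L+\mu)^2}{4L\mu}F_0.$$

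(b) Over $\mu$-strongly convex objectives with $\mu>0$ and $M$-Lipschitz Hessian,
$$\mathcal E^\star_{\rm PR}=\Omega\Big(F_0\min\big\{L/\mu,\ 1+M\sqrt{F_0}/\mu^2\big\}\Big).$$

(c) Over $\mu$-PL objectives with $0<\mu\le L/2$,
$$\mathcal E^\star(w)=\Omega\big(F_0(1+(q\gamma LW)^2)\big),$$
and $\mathcal E^\star_{\rm PR}=\infty$ if $G>0$.

In all the runs constructed, every iterate satisfies $\|\nabla f(x^t)\|^2\le F_0$. In (a) and (b), the local objectives are smooth and convex.

**Corollary 4.2.** For $\sigma=0$ and $G>0$, the worst-case errors are those in Table 1. Moreover, take sliding windows of odd length and $\mu$-strongly convex objectives. Along any sequence of parameters with $\eta\to0$ and $A_N\to\infty$,
$$\mathcal E^\star(w)\sim A_NF_0.$$
For $\mu=0$ this reads
$$\mathcal E^\star(w)\sim\frac{\gamma LN}{4\pi}\cdot\frac{\kappa G^2}{\sqrt{1-\kappa B^2}}.$$

**Comparison to previous lower bounds.** Ruan et al. build a rule that spends its whole error allowance on shifting the objective. Their iterates converge to one point, so averaging has no effect on the limit. We keep their idea of an adversarial rule, but spend the allowance on rotation.

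### 4.2 The Impact of Stochastic Noise

**Theorem 4.3.** For R-DSGD, the lower bounds in Theorem 4.1(a) and (c) hold with $G^2$ replaced by $G^2+(1-1/h)\sigma^2$, in dimension at most $h+5$.

Theorems 3.1 and 3.2 and the first bound of Theorem 3.3 are therefore tight up to constants for R-DSGD with noise. Even with identical local objectives, Polyak–Ruppert averaging can raise the noise floor from order $\kappa\sigma^2$ to order $\kappa\sigma^2L/\mu$, however small the stepsize is.

### 4.3 The Impact of the Aggregation Rule

**Theorem 4.4.**

(a) Let $\beta=\sigma=0$, and fix any $(b,\kappa)$-robust rule in each dimension. Its worst-case errors satisfy the lower bounds of Theorem 4.1, with $\kappa_0$ replacing $\kappa$ in $q$, $F_0$ and $A$.

(b) Let $B=\sigma=0$ and $n\ge3b$. Use the coordinate-wise trimmed mean (Yin et al., 2018), trimming $b$ values on each side. Take $\mu$-strongly convex local objectives that differ only by linear terms. With or without momentum, the worst-case errors satisfy
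$$\mathcal E(w)\ge\frac{\kappa_0G^2}6\Big(A-\frac12\Big)_+,\qquad \mathcal E_{\rm PR}\ge\kappa_0G^2\,\frac{(L-\mu)^2}{16L\mu}\quad(\mu>0).$$

Part (a) uses nonconvex local objectives of large curvature, which the assumptions permit. Part (b) shows that the phenomenon does not depend on them.

**Robust averaging over time does not help.** For even $N$, the orbit in Theorem 4.1(a) with $\omega=2\pi/N$ makes the last $N$ iterates symmetric about the origin. Any way of combining them that ignores their order and commutes with $x\mapsto-x$ then returns the same point as the mean. This includes the coordinate-wise median and the trimmed mean of the checkpoints.

## 5. Conclusion

The error floor of Byzantine-robust SGD does not transfer from the iterates to their average. We have characterized the loss for every kernel, and found it exactly for the Polyak–Ruppert average. The results concern constant stepsizes and are purely theoretical. We have not determined the sharp constant for exponential windows. We have also not matched the term $(1-\beta)\kappa\sigma^2$ for $\beta>0$, which vanishes with $\gamma$ under the usual momentum tuning.

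## Appendix A. Proof of the Convergence Results

### A.1 Technical Lemmas and Notations

Write $g^t=\nabla f(x^t)$. Let $m^t$ and $\Gamma^t$ be the mean and the dispersion of the honest momenta, and put $e^t=v^t-m^t$. For a random sequence $a$, let $\|a\|_T^2=\frac1T\sum_{t<T}\mathbb E\|a^t\|^2$.

We use three standard facts. The first follows from the descent lemma, and the others are in Nesterov (2018, Section 2.1).

- **(S1)** If $\phi\ge0$ is $\ell$-smooth, then $\|\nabla\phi\|^2\le2\ell\phi$.
- **(S2)** If $\phi$ is convex and $\ell$-smooth, then
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\ell\,[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle].$$
- **(S3)** If $f$ is $L$-smooth and $\mu$-strongly convex, then
$$\|\nabla f(x)-\nabla f(y)\|^2+L\mu\|x-y\|^2\le(L+\mu)\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

The first lemma says that gradient size and speed draw on a common budget.

**Lemma A.1.** We have
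$$\limsup_{T\to\infty}\Big(\|g\|_T^2+\frac{1-3\eta}{q^2}\|v\|_T^2\Big)\le F.$$
If $\sigma=0$, this holds without expectations, uniformly over attacks.

*Proof.* Put
$$\alpha=1-\beta,\qquad \zeta^2=\alpha\sigma^2/h,\qquad \varepsilon^2=\kappa G^2+\alpha\kappa\sigma^2,$$
$$\Delta_t=f(x^t)-f^*,\qquad \delta^t=m^t-g^t,\qquad U_t=\beta\|g^t-m^{t-1}\|^2.$$
The $O(\cdot)$ terms below depend only on the parameters and $\Delta_0$.

The fresh noise is conditionally centered and the squared norm is convex. As in Lemma B.1 of Ruan et al., this gives
$$\mathbb E\Gamma^t\le\beta\,\mathbb E\Gamma^{t-1}+\alpha(G^2+B^2\mathbb E\|g^t\|^2)+\alpha^2\sigma^2.$$
Summing, and using $\Gamma^{-1}=0$ and $\|e^t\|^2\le\kappa\Gamma^t$, we get
$$\|e\|_T^2\le\varepsilon^2+\kappa B^2\|g\|_T^2.\tag{1}$$

Smoothness and the identity $-2\langle m^t,v^t\rangle=\|e^t\|^2-\|m^t\|^2-\|v^t\|^2$ give
$$\tfrac2\gamma(\Delta_{t+1}-\Delta_t)\le\|e^t\|^2-\|m^t\|^2-(1-\alpha\eta)\|v^t\|^2+2\langle\delta^t,v^t\rangle.\tag{2}$$

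The conditional mean of $m^t$ is $\beta m^{t-1}+\alpha g^t$, and its conditional variance is at most $\alpha\zeta^2$. Hence
$$\mathbb E\|\delta^t\|^2\le\beta\,\mathbb EU_t+\alpha\zeta^2,\tag{3}$$
$$\mathbb E\|g^t\|^2\le\mathbb E\Big[\|m^t\|^2+\tfrac\beta\alpha\big(\|m^t\|^2-\|m^{t-1}\|^2\big)+U_t\Big].\tag{4}$$

Since $\|g^{t+1}-g^t\|\le\alpha\eta\|v^t\|$, Young's inequality gives $U_{t+1}\le\|\delta^t\|^2+\alpha\beta\eta^2\|v^t\|^2$. Combine this with (3) and sum:
$$\frac1T\sum_{t<T}\mathbb EU_t+\frac{\mathbb EU_T}{\alpha T}\le\zeta^2+\beta\eta^2\|v\|_T^2+O(1/T).\tag{5}$$
By (3) and (5), $\|\delta\|_T\le\zeta+\beta\eta\|v\|_T+O(T^{-1/2})$.

By (S1), $\beta\|m^{T-1}\|^2\le4L\Delta_T+2U_T$. Also $4L/\alpha\le2/\gamma$. Summing (4) and using (5) therefore yields
$$\|g\|_T^2\le\|m\|_T^2+\frac{2\mathbb E\Delta_T}{\gamma T}+2\zeta^2+2\beta\eta^2\|v\|_T^2+O(1/T).$$

Bound the first two terms on the right by summing (2), and insert (1). Since $\alpha\eta+2\beta\eta+2\beta\eta^2\le3\eta$,
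$$q^2\|g\|_T^2+(1-3\eta)\|v\|_T^2\le\varepsilon^2+2\zeta^2+2\big(\zeta+O(T^{-1/2})\big)\|v\|_T+O(1/T).$$
As $1-3\eta\ge1/4$, this quadratic inequality implies $\limsup\|v\|_T\le2\varepsilon+9\zeta$. The right side is thus asymptotically at most $\varepsilon^2+4\varepsilon\zeta+20\zeta^2\le(\varepsilon+5\zeta)^2=q^2F$.

When $\sigma=0$, every step holds pathwise. ∎

Next we treat deterministic periodic sequences. Let $\|\cdot\|_\circ$ be the root mean square over one period, and let $(w*X)^t=\sum_sw_sX^{t-s}$.

**Lemma A.2.** Let $(X^t)_{t\in\mathbb Z}$ be periodic. Put
$$Y^t=\nabla f(X^t),\qquad V^t=(X^t-X^{t+1})/\gamma,\qquad Z=w*X,\qquad P^t=\nabla f(Z^t).$$

(i) We have $\|P\|_\circ\le\|Y\|_\circ+\gamma LW\|V\|_\circ$.

(ii) Let $f$ be $\mu$-strongly convex. Let $w'$ be a kernel such that $\rho(\omega)=\overline{\hat w'(\omega)}\,\hat w(\omega)$ is real for all $\omega$. Then
$$\|P\|_\circ\le\sqrt2\,\|Y\|_\circ+\sqrt{A'}\,\big(\|Y\|_\circ^2+\|V\|_\circ^2/q^2\big)^{1/2},\qquad A'=\sup_{0<\omega\le\pi}\frac{(L-\mu)(1-\rho(\omega))}{2D(\nu(\omega))}.$$

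*Proof.* Expand $X^t=\sum_\omega\hat X_\omega e^{\mathrm i\omega t}$, and likewise the other sequences. Then $\hat Z_\omega=\hat w(\omega)\hat X_\omega$ and $\|\hat V_\omega\|=q\nu(\omega)\|\hat X_\omega\|$.

(i) Smoothness gives $\|P^t\|\le\|Y^{t-s_*}\|+L\|Z^t-X^{t-s_*}\|$. By Parseval's identity, $Z^t-X^{t-s_*}$ has root mean square at most $\gamma W\|V\|_\circ$.

(ii) If $\mu>0$, translate the minimizer to the origin. The function $\phi=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, with $\ell=L-\mu$. Put $\tilde Y=Y-\mu X$ and $\tilde P=P-\mu Z$. By (S2), both
$$2\ell\,\big[\phi(X^{t-s})-\phi(Z^t)-\langle\tilde P^t,X^{t-s}-Z^t\rangle\big]$$
and
$$2\ell\,\big[\phi(Z^t)-\phi(X^{t-s})-\langle\tilde Y^{t-s},Z^t-X^{t-s}\rangle\big]$$
are at least $\|\tilde P^t-\tilde Y^{t-s}\|^2$. For each $s$, the mean of this last quantity over $t$ is at least $(\|\tilde P\|_\circ-\|\tilde Y\|_\circ)^2$.

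Weight the first inequality by $w_s$ and the second by $w'_s$. Sum over $s$, average over $t$, and add. The function values cancel, and the first inner product sums to zero. By Parseval's identity,
$$(\|\tilde P\|_\circ-\|\tilde Y\|_\circ)^2\le\ell\sum_{\omega\ne0}(1-\rho(\omega))\operatorname{Re}\langle\hat Y_\omega-\mu\hat X_\omega,\hat X_\omega\rangle .$$

Here $1-\rho\ge0$. Since $D^2-2\mu D=\nu^2$, Young's inequality gives
$$2D\operatorname{Re}\langle\hat Y_\omega-\mu\hat X_\omega,\hat X_\omega\rangle\le\|\hat Y_\omega\|^2+\nu^2\|\hat X_\omega\|^2.$$
Hence $(\|\tilde P\|_\circ-\|\tilde Y\|_\circ)^2\le A'(\|Y\|_\circ^2+\|V\|_\circ^2/q^2)$.

Finally, $\|P\|_\circ\le\|\tilde P\|_\circ+\mu\|X\|_\circ$. Monotonicity of $\nabla\phi$ gives $\mu\langle\tilde Y^t,X^t\rangle\ge0$, so $\|\tilde Y\|_\circ+\mu\|X\|_\circ\le\sqrt2\|Y\|_\circ$. The claim follows. ∎

### A.2 Proof of Theorems 3.1 and 3.2

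Fix $T$. Extend $x^0,\dots,x^{T-1}$ to a $2T$-periodic sequence $X$ by the reflection $X^{-1-t}=X^t$. Then $\mathbb E\|Y\|_\circ^2=\|g\|_T^2$ and $\mathbb E\|V\|_\circ^2\le\|v\|_T^2$.

For $0\le t<T$,
$$Z^t-z^t=\sum_{s>t}w_s(X^{t-s}-x^0),$$
and each $X^{t-s}$ here equals some $x^j$ with $j\le s$. By Lemma A.1, $\mathbb E\|x^j-x^0\|^2\le\gamma^2j^2\|v\|_j^2\le C^2j^2$, with $C$ independent of $j$. Thus
$$(\mathbb E\|Z^t-z^t\|^2)^{1/2}\le C\sum_{s>t}sw_s.$$
This tends to zero as $t\to\infty$, uniformly in $T$. By smoothness,
$$\mathcal E(w)\le2\limsup_{T\to\infty}\mathbb E\|P\|_\circ^2.\tag{6}$$

Lemmas A.1 and A.2(i), with Cauchy–Schwarz, bound the limit superior in (6) by $F(1+4(q\gamma LW)^2)$. This proves Theorem 3.1.

In the convex case, Lemmas A.1 and A.2(ii), with Minkowski's inequality, give
$$\limsup_{T\to\infty}\mathbb E\|P\|_\circ^2\le F\Big(\sqrt2+\sqrt{A'/(1-3\eta)}\Big)^2.\tag{7}$$
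Take $w'=w$. Then $A'\le2A$, so (7) is at most $10F(1+A)$. This proves the first bound of Theorem 3.2.

**The sliding window.** Every window contained in $[0,T)$ occurs twice per period of $X$, once reversed. The factor $2$ in (6) can therefore be dropped.

We have $\hat w(\omega)=e^{-\mathrm i\omega s_*}k(\omega)$, where
$$s_*=\frac{N-1}2,\qquad k=\frac{\sin u}{\tilde u},\qquad u=\frac{N\omega}2,\qquad \tilde u=N\sin\frac\omega2\in\Big[\frac{2u}\pi,u\Big].$$
We claim that $1-k\le C_N\tilde u/\pi$, with $C_N\ge1$ and $C_N\to1$.

If $\tilde u\ge2\pi$, this follows from $|k|\le1$. Otherwise $u\le\pi^2$, so $u/\tilde u\to1$ uniformly as $N\to\infty$, and
$$\frac{1-k}{\tilde u}\le\frac{u-\sin u}{\tilde u^2}\le\frac1\pi\Big(\frac u{\tilde u}\Big)^2.$$
The last step uses $\sin u\ge u(1-u/\pi)$ for $u\ge0$. On $[0,\pi/2]$ this follows from $\sin u\ge u-u^3/6$, and on $[\pi/2,\pi]$ by symmetry. For $u\ge\pi$ it follows from $\sin u\ge\pi-u$.

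The claim says that $1-k\le\nu/\nu_0$, where $\nu_0=2\pi/(C_Nq\gamma N)$. Put $\theta=\nu_0D'(\nu_0)/D(\nu_0)\in[0,1]$. Let $w'$ be $(1-\theta)w$ plus a point mass $\theta$ at $s_*$. Then
$$1-\rho=\theta(1-k)+(1-\theta)(1-k^2)\le\theta\frac\nu{\nu_0}+1-\theta\le\frac{D(\nu)}{D(\nu_0)},$$
because the convex function $D$ lies above its tangent at $\nu_0$. Hence $A'\le(L-\mu)/(2D(\nu_0))\le C_NA_N$, and (7) finishes the proof. ∎

### A.3 Proof of Theorem 3.3

Fix a trajectory, and let a bar denote the mean over $t<T$. Put
$$p=\nabla f(\bar x),\qquad Q=\overline{\|g\|^2},\qquad S=\overline{\|g-\bar g\|^2},\qquad \mathcal K=\frac{(L+\mu)^2}{4L\mu}.$$
Average (S3) over the pairs $(x^t,\bar x)$, and apply Young's inequality:
$$S+\|p-\bar g\|^2\le(L+\mu)\overline{\langle g-\bar g,x-\bar x\rangle}-L\mu\,\overline{\|x-\bar x\|^2}\le\mathcal KS.$$
By Cauchy–Schwarz,
$$\|p\|^2\le\Big(\|\bar g\|+\sqrt{(\mathcal K-1)S}\Big)^2\le\mathcal K(\|\bar g\|^2+S)=\mathcal KQ.$$
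Take expectations and apply Lemma A.1 to get the first bound.

For the second bound, consider the translated Jensen gap $J(y)=\overline{f(x+y)}-f(\bar x+y)$. It is nonnegative by convexity. Its Hessian has norm at most $M\,\overline{\|x-\bar x\|}\le M\sqrt Q/\mu$. Also $J(0)\le\overline{f(x)}-f^*\le Q/(2\mu)$. By (S1),
$$\|p-\bar g\|^2=\|\nabla J(0)\|^2\le MQ^{3/2}/\mu^2.$$
So $\|p\|^2\le2Q+2MQ^{3/2}/\mu^2$, and the pathwise form of Lemma A.1 applies. ∎

## Appendix B. Proof of the Lower Bounds

We assume $G>0$ in B.1, B.2 and B.5, since the bounds there are trivial otherwise.

### B.1 Steering the Iterates

**Lemma B.1.** There is a $(b,\kappa)$-robust rule with the following property. Let the honest inputs have mean $m$ and dispersion $\Gamma$. If $\|e\|^2\le\kappa\Gamma$ and the last coordinates of $m$ and $e$ vanish, the Byzantine workers can force the output $m+e$.

*Proof.* For given inputs, the outputs allowed by Assumption 2.4 form an intersection of closed balls. It is nonempty because a robust rule exists. Our rule takes the plain mean, sets its last coordinate to zero, and projects the result onto this intersection.

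Let all Byzantine workers send $m+\frac nbe+R\,\mathbf e_d$, where $\mathbf e_d$ is the last basis vector. The point to be projected is then $m+e$, which lies in the ball for $S=\mathcal H$. If $S$ contains $j\ge1$ Byzantine workers, then
$$\|m+e-\bar x_S\|^2=\frac{j^2}{h^2}R^2+O(R),\qquad \Gamma_S=\frac{j(h-j)}{h^2}R^2+O(R).$$
Since $\kappa>\kappa_0\ge j/(h-j)$, the point $m+e$ lies in every ball when $R$ is large. ∎

Let $\varphi$ be $L$-smooth and bounded below. Call a path $(y^t)_{t\ge0}$ *feasible* for $\varphi$ if there are constants $R_g,R_v$ such that, for all $t$,
$$\|\nabla\varphi(y^t)\|\le R_g,\qquad\|y^t-y^{t+1}\|\le\gamma R_v,\qquad\langle\nabla\varphi(y^t),y^t-y^{t+1}\rangle\ge0,$$
and
$$R_g^2+(1+2\eta)R_v^2/q^2<F_0.\tag{8}$$

**Lemma B.2.** For a feasible path, there are an instance with $f(y,\tau)=\varphi(y)+\frac L2\tau^2$, a time $t_0$, and an attack such that $x^t=(y^{(t-t_0)_+},0)$ for all $t$. The local objectives are smooth, and they are convex if $\varphi$ is.

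*Proof.* Give one honest worker the weight $\epsilon_i=\sqrt{h-1}$, and the others $\epsilon_i=-1/\sqrt{h-1}$. These weights have mean $0$ and mean square $1$. Set
$$f_i=f+\epsilon_i\,(B\varphi(y)+G\tau).$$
Assumption 2.2 holds. Also $B^2<1/\kappa<h-1$, so $1+B\epsilon_i>0$, which gives the convexity claim.

Along the prescribed run, $\Gamma^t=B^2\|m^t\|^2+(1-\beta^{t+1})^2G^2$. By Lemma B.1, it suffices to check that
$$q^2\|m^t\|^2+\|v^t\|^2-2\langle m^t,v^t\rangle\le(1-\beta^{t+1})^2\kappa G^2.\tag{9}$$

We always have $\|m^t\|\le(1-\beta^{t+1})R_g$. This proves (9) for $t<t_0$, where $v^t=0$.

For $t\ge t_0$, the recursion $\delta^t=\beta\delta^{t-1}-\beta(g^t-g^{t-1})$ for $\delta^t=m^t-g^t$ gives $\|\delta^t\|\le\beta^{t+1}R_g+\eta R_v$. Since $\langle g^t,v^t\rangle\ge0$, the left side of (9) is at most
$$q^2R_g^2+(1+2\eta)R_v^2+2\beta^{t+1}R_gR_v.$$
By the strict inequality (8), condition (9) holds once $t_0$ is large. ∎

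Adding $\frac L2\tau^2$ preserves each function class considered, so it remains to construct $\varphi$ and a feasible path.

### B.2 Proof of Theorem 4.1

**The baseline.** Take $\varphi=\frac L2\|y\|^2$ and a constant path with squared gradient norm just below $F_0$. This shows that all the worst-case errors are at least $F_0$.

**Part (a).** Assume $\mu<L$, since otherwise the baseline suffices. Write $y=(u,\lambda)\in\mathbb C\times\mathbb R$. Fix $k\in[0,1)$, $\vartheta\in(0,\pi/2)$, $r>0$ and $c\ge0$. Put
$$\ell_k=(L-\mu)(1-k),\qquad a=\mu+\ell_k\sin^2\vartheta,\qquad K=\ell_k\sin\vartheta\cos\vartheta.$$
Define the convex set $\mathcal C=\{(u,\lambda):(|u|-kr)\sin\vartheta\le\lambda\cos\vartheta\}$ and the function
$$\varphi(y)=\frac\mu2\|y\|^2+\frac{L-\mu}2\operatorname{dist}(y,\mathcal C)^2+(Kr+c)\lambda.$$
It is $L$-smooth and $\mu$-strongly convex. It is coercive also when $\mu=0$.

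For $|u|=r$, the projection of $(u,0)$ onto $\mathcal C$ is
$$(u,0)-(1-k)r\sin\vartheta\,\big(\tfrac ur\sin\vartheta,\,-\cos\vartheta\big).$$
Indeed, this point lies in $\mathcal C$, and it is the projection onto the half-space containing $\mathcal C$ with outer normal $(\frac ur\sin\vartheta,-\cos\vartheta)$. For $|u|=kr$, the point $(u,0)$ lies in $\mathcal C$. Hence
$$\nabla\varphi(u,0)=\begin{cases}(au,\ c),&|u|=r,\\ (\mu u,\ Kr+c),&|u|=kr.\end{cases}$$

Take the path $y^t=(re^{\mathrm i\omega t},0)$, and write $\nu=\nu(\omega)$. We have $\langle\nabla\varphi(y^t),y^t-y^{t+1}\rangle=ar^2(1-\cos\omega)\ge0$. The path is therefore feasible if
$$c^2+\big(a^2+(1+2\eta)\nu^2\big)r^2<F_0.$$
By Cauchy–Schwarz, the supremum of $(Kr+c)^2$ over such $r,c$ is
$$F_0\left(1+\frac{(a-\mu)(\ell_k-a+\mu)}{a^2+(1+2\eta)\nu^2}\right).\tag{10}$$
By varying $\vartheta$, we may take any $a\in(\mu,\mu+\ell_k)$.

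For a moving average, take $k=|\hat w(\omega)|$. The averages approach the circle of radius $kr$, so (10) is a lower bound on $\mathcal E^\star(w)$. If $\ell_k>D(\nu)$, choose $a=D(\nu)$. Then $a^2+\nu^2=2D(\nu)(a-\mu)$, so the fraction in (10) is at least
$$\frac1{1+2\eta}\Big(\frac{\ell_k}{2D(\nu)}-\frac12\Big).$$
The supremum over $\omega$, together with the baseline, proves the first bound.

The Polyak–Ruppert average tends to the origin for every $\omega\in(0,\pi]$. Take $k=0$ and $a=2L\mu/(L+\mu)$, and let $\omega\to0$. Then (10) tends to
$$F_0\Big(1+\frac{(L-\mu)^2}{4L\mu}\Big)=\frac{(L+\mu)^2}{4L\mu}F_0.$$

**Part (b).** The function $\lambda^2/(17-|u|^2)$ is convex where $|u|^2<17$. Multiply it by a smooth cutoff that equals $1$ for $\|y\|\le3$ and $0$ for $\|y\|\ge4$.

To restore convexity, add a large multiple of $H(\|y\|)$. Here $H=0$ on $[0,2]$, and $H''$ is a smooth nonnegative bump supported on $[2,5]$ and positive on $[3,4]$. The sum is convex, with bounded second and third derivatives.

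After scaling, we obtain a convex $\Psi$ whose gradient and Hessian are $1$-Lipschitz. It equals $c_0\lambda^2/(17-|u|^2)$ for $\|y\|\le2$, with an absolute constant $0<c_0\le17/2$.

Put $r=\sqrt{F_0}/(3\mu)$ and $\Lambda=\min\{L-\mu,Mr\}$. If $\Lambda<\mu$, the baseline suffices. Otherwise let
$$\varphi(y)=\tfrac\mu2\|y\|^2+\Lambda r^2\Psi(y/r)-K'\lambda,\qquad y^t=\big(re^{\mathrm i\omega t},\ r\sqrt{\mu/\Lambda}\big),$$
with $K'$ chosen so that $\partial_\lambda\varphi=0$ on the path. This function belongs to the required class.

On the path, the gradient points radially outward and has norm $\mu r(1+c_0/128)\le\frac23\sqrt{F_0}$. The path is thus feasible for small $\omega$. At the center of the circle,
$$|\partial_\lambda\varphi|=2c_0\big(\tfrac1{16}-\tfrac1{17}\big)r\sqrt{\Lambda\mu}.$$
Hence $\mathcal E_{\rm PR}=\Omega(F_0\Lambda/\mu)$, as required.

**Part (c).** Let $O$ and $O'$ be subsets of the hyperplane $\{\lambda=0\}\subset\mathbb R^4$, at distance at least $\varsigma>0$ from each other. We first build a PL function that is minimized on $O$ and steep on $O'$.

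Mollify the indicator of the $\varsigma/2$-neighborhood of $O'$ at scale $\varsigma/4$. This gives a function $\chi$ with values in $[0,1]$. It equals $1$ near $O'$ and vanishes at distance $\varsigma$ or more from $O'$. It satisfies $\|\nabla\chi\|\le C/\varsigma$ and $\|\nabla^2\chi\|\le C/\varsigma^2$, with $C$ absolute. For $0<c_1\le1$, set
$$\Phi=\lambda+c_1\varsigma\chi,\qquad\varphi=\tfrac{3L}8\Phi^2.$$
On the support of $\chi$ we have $|\Phi|\le2\varsigma$. Therefore
$$\|\nabla^2\varphi\|\le\tfrac{3L}4\big((1+Cc_1)^2+2Cc_1\big),\qquad\|\nabla\varphi\|^2\ge2\cdot\tfrac{3L}4(1-Cc_1)_+^2\,\varphi.$$
For a small absolute $c_1$, the function $\varphi$ is $L$-smooth and $(L/2)$-PL. It vanishes on $O$, and $\|\nabla\varphi\|=\frac34c_1L\varsigma$ on $O'$.

For the Polyak–Ruppert average, let $O$ be a circle of radius $\varsigma$ and $O'$ its center. A slow enough rotation on $O$ is feasible, with $R_g=0$. Since $\varsigma$ is arbitrary, $\mathcal E^\star_{\rm PR}=\infty$.

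For a moving average, fix $\omega$. Put $c=\gamma\sqrt\kappa\,G/2$ and $r=c/|1-e^{\mathrm i\omega}|$. Let $O$ and $O'$ consist of the points
$$y^t=(re^{\mathrm i\omega t},\ ct,\ 0),\qquad\tilde y^t=(r\hat w(\omega)e^{\mathrm i\omega t},\ c(t-\bar s),\ 0),\qquad t\in\mathbb Z.$$
Every integer $s$ satisfies $|s-s_*|\le2|s-\bar s|$. Hence
$$r|\hat w(\omega)-e^{-\mathrm i\omega s_*}|\le r|\hat w(\omega)-e^{-\mathrm i\omega s}|+2c|s-\bar s|\le\sqrt5\,\|\tilde y^t-y^{t-s}\|.$$
If $W>0$, we can therefore choose $\omega$ so that $\varsigma=cW/3$ is allowed.

The helix $(y^t)$ is feasible, with $R_g=0$ and $R_v^2=\kappa G^2/2$. Since $\bar s<\infty$, we have $z^t-(\tilde y^{t-t_0},0)\to0$. Thus
$$\mathcal E(w)=\Omega(L^2c^2W^2)=\Omega\big(F_0(q\gamma LW)^2\big).$$
Together with the baseline, this proves (c).

In all cases, (8) gives $\|\nabla f(x^t)\|^2<F_0$ for every $t$. ∎

### B.3 Proof of Corollary 4.2

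Both windows have $\bar s\le N$. Hence $1-|\hat w|\le\min\{1,q\gamma N\nu\}$ and $W\le\bar s+s_*\le3N$.

Both also have a frequency with $|1-e^{\mathrm i\omega}|\le2\pi/N$ and $|\hat w|\le1/\sqrt3$. For the sliding window, take $\omega=2\pi/N$. For the exponential window, use $|\hat w|^{-2}=1+N(N-1)|1-e^{\mathrm i\omega}|^2$ with $|1-e^{\mathrm i\omega}|=2/N$.

Since $D(\nu)=\Theta(\mu+\nu)$, it follows that $W=\Theta(N)$ and
$$1+A=\Theta\Big(1+\frac{L-\mu}{\mu+1/(q\gamma N)}\Big)=\Theta\Big(\frac{1+q\gamma NL}{1+q\gamma N\mu}\Big).$$

Theorems 3.1–3.3 and 4.1 now give the last three rows of Table 1. For the infinite entry in the convex row, let $\mu\to0$. The first row follows from the affinity of $\nabla f$, Jensen's inequality, Lemma A.1 and the baseline.

For the sliding window, $\omega=2\pi/N$ shows that $A\ge A_N$. Also $A_N\le N/(16\pi)$, so $A_N\to\infty$ forces $C_N\to1$. The bounds of Theorems 3.2 and 4.1(a) are then both asymptotic to $A_NF_0$. ∎

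### B.4 Proof of Theorem 4.3

In Lemma B.2, insert $h$ new coordinates $\xi$ before the last one, and add $\frac L2\|\xi\|^2$ to every local objective. Let the noise of the $i$-th honest worker be $\pm\sigma$ in the $i$-th new coordinate, with independent uniform signs.

For every realization, this increases $\Gamma^t$ by exactly $(1-1/h)\sigma^2$. So (9) is needed only with $G^2+(1-1/h)\sigma^2$ in place of $G^2$. The attack uses no error in the new coordinates, and they can only increase the gradient norm of the average. The proof in B.2 now applies unchanged. ∎

### B.5 Proof of Theorem 4.4

**(a)** We replace Lemma B.2, defining feasibility with $\kappa_0$. The argument uses two honest groups as in Allouah et al. (2023b), and the mimic attack of Karimireddy et al. (2022).

By continuity, the circles in B.2 may be taken with $\omega/\pi$ rational. Every path used there then consists of uniformly separated points, and each point determines its successor. Enumerate the distinct points as $y_j$, with successors $y_j^+$, and put
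$$e_j=(y_j-y_j^+)/\gamma-\nabla\varphi(y_j).$$
Feasibility gives $\|e_j\|^2\le\kappa_0(G^2+B^2\|\nabla\varphi(y_j)\|^2)-c'$, with $c'>0$ independent of $j$.

Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball, with $\chi_0(0)=1$. Define
$$\psi(y)=\sum_j\chi_0\Big(\frac{y-y_j}\varrho\Big)\,\frac{\sin\big(R\langle e_j,y-y_j\rangle\big)}R.$$
For small $\varrho$ the supports are disjoint, and $\nabla\psi(y_j)=e_j$. On the $j$-th support,
$$\|\nabla\psi\|\le\|e_j\|+\frac C{R\varrho},\qquad\|\nabla\varphi\|\ge\|\nabla\varphi(y_j)\|-L\varrho.$$
Taking $\varrho$ small and then $R$ large gives $\|\nabla\psi\|^2\le\kappa_0(G^2+B^2\|\nabla\varphi\|^2)$ everywhere.

Give $n-2b$ honest workers the objective $\varphi+\psi$, and the other $b$ the objective $\varphi-\psi/\kappa_0$. Their mean is $\varphi$, and the dispersion of their gradients is $\|\nabla\psi\|^2/\kappa_0$. So Assumption 2.2 holds.

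The Byzantine workers copy the first group. Then $n-b$ inputs coincide, and Assumption 2.4 forces the output $\nabla\varphi+\nabla\psi$. Started at $y^0$, the iterates follow the path.

**(b)** Use the function $\varphi$ of Theorem 4.1(a) with $c=0$, and write $u=(u_1,u_2)$. Set
$$f_i=\varphi+\epsilon_iR\,(u_1+u_2),\qquad R^2=\frac{hG^2}{4b}.$$
Here $\epsilon_i=1$ for $b$ honest workers, $\epsilon_i=-1$ for $b$ others, and $\epsilon_i=0$ for the rest. Assumption 2.2 holds with $B=0$.

Let $e$ lie in the $u$-plane, with $\|e\|\le(1-\beta^{t+1})\kappa_0R$. If the Byzantine workers send $m^t+e/\kappa_0$, their values lie between those of the two extreme groups in every coordinate. The trimmed mean is therefore $m^t+e$.

Since $\kappa_0^2R^2\ge\kappa_0G^2/4$, the verification of (9) applies with $q=1$ and with $\kappa_0G^2/4$ in place of $\kappa G^2$. All the required errors lie in the $u$-plane because $c=0$.

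Setting $c=0$ removes only the summand $1$ from (10). The choices of $k$, $a$ and $\omega$ made in B.2, with $1+2\eta\le3/2$, give both bounds. ∎
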